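\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\e{\mathrm e}
\def\d{\mathrm d}
\def\E{\mathcal E}
\def\Z{\mathbb Z}
\def\Var{\operatorname{Var}}
\def\Osc{\operatorname{Osc}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Poincar\'e Inequalities and Entropy for Geometric Convolutions on Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a symmetric probability measure whose finite support generates an infinite group, and let $\pi_n$ be the convolution of a geometric number of copies of $\mu$, with mean $n$. We prove that the Poincar\'e constant of $\pi_n$ is at most of order $nH(\mu^{*n})$, where $H$ is the Shannon entropy. This order is exact when the entropy is comparable to a regularly varying function of positive index. The constant is $O(n)$ if and only if the group is virtually nilpotent, and $o(n^2)$ if and only if $\mu$ has the Liouville property. For the logarithmic mean Dirichlet form it equals $(4h+o(1))n^2$, where $h$ is the Avez entropy. The last formula also holds, with the usual gradient, for Brownian motion at an exponential time on a transient regular cover of a closed manifold.
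\end{abstract}

\noindent{\small {\it Mathematics Subject Classification.} 60B15, 60E15, 60J45, 58J65.\\
{\it Key words and phrases.} Poincar\'e inequality, weak Poincar\'e inequality, Lyapunov condition, convolution, entropy, Liouville property.}

\section{Introduction}

Poincar\'e inequalities and their weak forms \cite{RW} describe how fast a reversible Markov process approaches equilibrium. Their behavior under convolution on $\mathbb R^d$ was studied by Zimmermann \cite{Zim}, by Wang and Wang \cite{WW} and, for the weak inequality, by Cheng and Zhang \cite{CZ}. Later work includes \cite{CCN,CCG}. In \cite[Remark 2.1(2)]{WW} it is proposed to apply Lyapunov criteria to multiple convolutions, and to find how the optimal constant behaves as the number of factors grows.

On $\mathbb R^d$ the Poincar\'e constant is subadditive, so it grows linearly; see \cite{Cou} for finer results. On a noncommutative group subadditivity is lost, because the gradient acts only on the last factor. Linear bounds for heat kernel measures are known under nonnegative Ricci curvature \cite{BGL} and on stratified Lie groups \cite{Mel}. This article treats all finitely generated groups, with the number of factors geometrically distributed. In that case the growth of the constant is governed by the entropy of the random walk.

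We first fix the setting. Let $\Gamma$ be a countably infinite group with identity $o$, and let $\mu$ be a symmetric probability measure whose support generates $\Gamma$. Let $(X_k)$ be the right random walk from $o$ with step law $\mu$. For an integer $n\ge1$, the \emph{geometric convolution}
\[
\pi_n:=\frac1{n+1}\sum_{k\ge0}\Big(\frac n{n+1}\Big)^k\mu^{*k}
\]
is the law of $X_\tau$, where $\tau$ is an independent geometric time of mean $n$. Put
\[
\Delta f(x)=\sum_s\mu(s)\big(f(xs)-f(x)\big),\qquad
|\nabla f|^2(x)=\sum_s\mu(s)\big(f(xs)-f(x)\big)^2 .
\]
For a positive probability measure $\rho$ on $\Gamma$, define
\[
\E_\rho(f,g)=\frac12\sum_{x,s}\mu(s)\,\Lambda\big(\rho(x),\rho(xs)\big)\big(f(xs)-f(x)\big)\big(g(xs)-g(x)\big),
\]
and $\E_\rho(f)=\E_\rho(f,f)$. Here $\Lambda(a,b)=(a-b)/(\log a-\log b)$, with $\Lambda(a,a)=a$, is the logarithmic mean. As in \cite{Maas}, it provides a chain rule for $\log\rho$. Let $C(n)$ and $A(n)$ be the best constants, over bounded $f$, in
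\[
\Var_{\pi_n}(f)\le C(n)\,\E_{\pi_n}(f),\qquad
\pi_n\big((f-f(o))^2\big)\le A(n)\,\E_{\pi_n}(f).
\]
Clearly $C(n)\le A(n)$.

Suppose that $\mu$ has finite support. Then $\E_{\pi_n}(f)$ is comparable to $\pi_n(|\nabla f|^2)$ uniformly in $n$, so the choice of $\Lambda$ matters only for exact constants. Let $H_n$ be the Shannon entropy of $\mu^{*n}$ and $h=\lim H_n/n$ the Avez entropy. Our main results are
\begin{equation}\label{main}
A(n)\asymp nH_n\ \text{ if the walk is transient},\qquad
\lim_{n\to\infty}\frac{C(n)}{n^2}=4h\ \text{ in all cases}.
\end{equation}
Here $\asymp$ means equality up to constant factors independent of $n$. In particular, all bounded harmonic functions are constant exactly when $C(n)=o(n^2)$. We also show that $C(n)=O(n)$ exactly when $\Gamma$ is virtually nilpotent, and that $C(n)\asymp nH_n$ under a growth condition on $H_n$. The second formula in \eqref{main} is also proved on transient regular covers of closed manifolds. These statements concern a random number of factors. For $\mu^{*n}$ itself the constant can grow exponentially (Remark \ref{fixed}).

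The closest classical result is the Varopoulos--Carne bound \cite{Var,Car}. It gives $\mathbb E|X_n|^2=O(nH_n)$ for the word length, and it leads to inequalities between speed and entropy whose sharp forms are in \cite{GMM}. These correspond to taking $f$ to be a function of the word length. Our upper bound holds for all $f$, and \eqref{main} says that in this generality it can be reversed. Our Lyapunov function is the Green distance of the killed walk. The relation between Green distance and entropy comes from \cite{BP,BHM}, and Hardy inequalities built from Green functions are studied in \cite{DFP,KPP}. The idea of testing a Poincar\'e inequality on the logarithm of a heat kernel appears in work on cutoff \cite{Sal}.

The method is easiest to describe for Brownian motion. Let $\e^{-V}$ be its density at an exponential time of mean $t$. Away from the starting point,
\[
|\nabla V|^2-\Delta V=1/t .
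\]
Thus $V$ is a Lyapunov function for $\Delta-\nabla V\cdot\nabla$, which gives a weak Poincar\'e inequality. For a Poincar\'e inequality, the criterion of \cite{BBCG} requires a positive lower bound on $\delta|\nabla V|^2-\Delta V$ with $\delta<1$. This is also the expression used in \cite{WW,CZ}, and we are at the excluded value $\delta=1$. The probability measure $\sigma\propto\e^{-(1+\eps)V}$ does satisfy the criterion. Our key observation is that the original measure factors as a convolution $\nu*\sigma$, with $\nu$ a probability measure. An estimate for $\sigma$ then passes to the original measure by convexity. Taking $1/\eps$ of the order of the entropy gives the correct constant.

The paper is arranged as follows. Section 2 proves the weak Poincar\'e inequality, with no restriction on the size of the support of $\mu$. Section 3 treats the Poincar\'e constant on groups and on covering manifolds. Section 4 contains examples.

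\section{Weak Poincar\'e inequality via an exact Lyapunov function}

In this section the support of $\mu$ may be infinite. We write $\pi=\pi_n$, $\E=\E_\pi$ and
\[
V(x)=\log\frac{\pi(o)}{\pi(x)},\qquad T(v)=\pi(V>v).
\]

\subsection{Main results}

\begin{theorem}\label{weak}
The function $V$ is positive on $\Gamma\setminus\{o\}$, and the following assertions hold.
\begin{itemize}
\item[\rm(a)] For every bounded $f$,
\begin{equation}\label{hardy}
\sum_{x\ne o}\frac{(f(x)-f(o))^2}{V(x)}\,\pi(x)\le n\,\E(f).
\end{equation}
Consequently,
\begin{equation}\label{wpi}
\Var_\pi(f)\le\alpha(r)\E(f)+r\Osc(f)^2,\qquad r>0,
\end{equation}
holds with $\alpha(r)=n\min\{v\ge0:T(v)\le r\}$, where $\Osc(f)=\sup f-\inf f$.
\item[\rm(b)] Let $\alpha$ be any nonnegative function for which \eqref{wpi} holds. If $v>0$, $T(v)\le\frac12$ and $T(2v)>0$, then
\[
\alpha\Big(\frac{T(2v)}4\Big)\ge\frac{nv\,T(2v)}{4T(v)} .
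\]
\end{itemize}
\end{theorem}

\begin{remark}
The rate in (a) has the form obtained in \cite{CGGR} and \cite[Lemma 2.4]{CZ} from a condition $LW/W\le-\phi$. Here $W=V$ and $\phi=1/(nV)$, and the condition holds with equality off $o$ for every $\Gamma$ and $\mu$. By (b), the order in $r$ is optimal when $T(v)$ is comparable to a negative power of $v$.
\end{remark}

\subsection{Proofs}

The measure $\pi$ is the inverse of $(n+1)\delta_o-n\mu$ in the convolution algebra $\ell^1(\Gamma)$. Since $\mu$ is symmetric, $\Delta\rho=\rho*\mu-\rho$. Hence
\begin{equation}\label{res}
\pi-n\Delta\pi=\delta_o .
\end{equation}
For $x\ne o$ this gives $\pi(x)\le\frac n{n+1}\max\pi$. So the maximum is attained at $o$, and $V\ge\log(1+1/n)$ elsewhere.

\begin{lemma}\label{flux}
For bounded $\varphi$ we have $\pi(\varphi)-\varphi(o)=n\E(\varphi,V)$. If $F:[0,\infty)\to\mathbb R$ is Lipschitz and constant near infinity, then
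\begin{equation}\label{radial}
\E(F(V))\le\frac1n\,\pi\Big(\int_0^VF'(v)^2\,\d v\Big).
\end{equation}
\end{lemma}

\begin{proof}
By the definition of $\Lambda$,
\[
\Lambda(\pi(x),\pi(xs))\,(V(xs)-V(x))=\pi(x)-\pi(xs).
\]
So $\E(\varphi,V)$ converges absolutely and equals $\sum\varphi\,\Delta\pi$. The first claim follows from \eqref{res}. Now let $\Theta(v)=\int_0^vF'^2$. The Cauchy--Schwarz inequality gives $(F(a)-F(b))^2\le(\Theta(a)-\Theta(b))(a-b)$. Thus $\E(F(V))\le\E(\Theta(V),V)=\pi(\Theta(V))/n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{weak}]
(a) Assume that $f(o)=0$. Let $\varphi=f^2/V$ off $o$ and $\varphi(o)=0$. This function is bounded. For all $x,y$,
\[
(\varphi(x)-\varphi(y))(V(x)-V(y))\le(f(x)-f(y))^2.
\]
Indeed, this is an equality if one of the points is $o$, and the arithmetic-geometric mean inequality otherwise. Therefore $\pi(\varphi)=n\E(\varphi,V)\le n\E(f)$, which is \eqref{hardy}. Splitting the space at the level $v$ gives $\pi(f^2)\le nv\E(f)+T(v)\Osc(f)^2$.

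(b) Take $f=(V\vee v)\wedge2v$. Then $\Osc(f)\le v$ and $\Var_\pi(f)\ge v^2T(2v)/2$, while \eqref{radial} gives $\E(f)\le vT(v)/n$. Insert these bounds in \eqref{wpi} with $r=T(2v)/4$.
\end{proof}

\section{Application to the Poincar\'e constant on groups and covering manifolds}

From now on $\mu$ has finite support. The letter $K$ denotes positive constants that depend only on $(\Gamma,\mu)$, or on the manifold, and may change from line to line.

\subsection{Main results}

\begin{theorem}\label{th1}
Let $\mu$ be a symmetric probability measure whose finite support generates the infinite group $\Gamma$.
\begin{itemize}
\item[\rm(a)] For all $n\ge1$,
\[
n\,\pi_n(V)\le A(n)\le Kn\big(1+\pi_n(V)\big),\qquad 2n\le C(n)\le A(n)\le KnH_n .
\]
If the walk is transient, then $A(n)\asymp nH_n$.
\item[\rm(b)] We have
\[
\lim_{n\to\infty}\frac{C(n)}{n^2}=\lim_{n\to\infty}\frac{A(n)}{n^2}=4h .
\]
In particular, $C(n)=o(n^2)$ if and only if every bounded $\mu$-harmonic function is constant.
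\end{itemize}
\end{theorem}

The next result describes $C(n)$ below the quadratic scale.

\begin{theorem}\label{th2}
Let $\Gamma$ and $\mu$ be as in Theorem \ref{th1}.
\begin{itemize}
\item[\rm(a)] $C(n)=O(n)$ if and only if $\Gamma$ is virtually nilpotent.
\item[\rm(b)] $\displaystyle\limsup_{n\to\infty}\frac{\log C(n)}{\log n}=1+\limsup_{n\to\infty}\frac{\log H_n}{\log n}$.
\item[\rm(c)] If there is $\theta\in(0,1)$ with $H_{\lceil\theta n\rceil}\le H_n/10$ for all large $n$, then $C(n)\asymp nH_n$. This applies whenever $H_n$ is comparable to a regularly varying function of positive index.
\end{itemize}
\end{theorem}

Now let $M$ be a connected regular Riemannian cover of a closed manifold. Fix $o\in M$, and let $p_s$ be the heat kernel of the Laplace--Beltrami operator $\Delta$. By \cite{Kai}, the entropy
\[
h(M)=-\lim_{s\to\infty}\frac1s\int p_s(o,y)\log p_s(o,y)\,\d y
\]
exists, and it vanishes exactly when all bounded harmonic functions are constant.

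\begin{theorem}\label{th3}
Assume that $M$ is transient, and let
\[
\pi_t(\d y)=\frac1t\int_0^\infty\e^{-s/t}p_s(o,y)\,\d s\,\d y .
\]
Let $C_M(t)$ be the best constant in $\Var_{\pi_t}(f)\le C_M(t)\,\pi_t(|\nabla f|^2)$ for bounded Lipschitz $f$. Then
\[
\lim_{t\to\infty}C_M(t)/t^2=4h(M).
\]
\end{theorem}

\subsection{Proofs}

We use the following known facts.
\begin{itemize}
\item[(F1)] The sequence $H_k$ is nondecreasing and concave, and $-k^{-1}\log\mu^{*k}(X_k)\to h$ almost surely. Moreover, $h=0$ if and only if all bounded harmonic functions are constant. These results are due to Avez, Derriennic, Kaimanovich and Vershik; see \cite{KV}.
\item[(F2)] We have $\max\mu^{*k}=O(k^{-a})$ with $a=1/2$ in all cases, with $a=3/2$ if the walk is transient, and with every $a$ if $\Gamma$ is not virtually nilpotent. This combines Gromov's polynomial growth theorem with Varopoulos' estimates; see \cite[Chapter VI]{VSC}.
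\item[(F3)] There is a nonconstant Lipschitz harmonic function on $\Gamma$. If $\Gamma$ is amenable, take a coordinate of a nonconstant equivariant harmonic map into Hilbert space \cite{LP}. Otherwise there is a bounded one \cite{KV}.
\end{itemize}

For $s\in\operatorname{supp}\mu$, put $z=z(x,s)=\log(\pi(xs)/\pi(x))$. Since $\pi(xs)\ge\frac12\mu(s)\pi(x)$ and $\mu$ is symmetric,
\begin{equation}\label{comp}
|z|\le L:=\max_{s\in\operatorname{supp}\mu}\log\frac2{\mu(s)},\qquad
\frac{\e^{-L}}2\,\pi(|\nabla f|^2)\le\E(f)\le\frac12\,\pi(|\nabla f|^2).
\end{equation}

For a positive probability measure $\rho$, introduce the weighted Fisher information
\[
J_\rho(f)=\frac12\sum_{x,s}\mu(s)f(x)^2\big(\rho(xs)-\rho(x)\big)\log\frac{\rho(xs)}{\rho(x)} .
\]
Summation by parts and the symmetry $(x,s)\mapsto(xs,s^{-1})$ give, for bounded $f$,
\begin{equation}\label{parts}
\sum_xf^2\Delta\rho\le\sum_{x,s}\mu(s)|f(x)|\,|f(xs)-f(x)|\,|\rho(xs)-\rho(x)|
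\le2\sqrt{\E_\rho(f)J_\rho(f)} .
\end{equation}
We will estimate $J_\pi$ through the following condition on $\rho$.

\begin{description}
\item[Condition $(I,B)$.] For all bounded $f$,\quad $\sqrt{J_\rho(f)}\le\sqrt{I\,\rho(f^2)}+B\sqrt{\E_\rho(f)}$.
\end{description}

\begin{lemma}\label{transfer}
If $\sigma$ satisfies Condition $(I,B)$, then so does $\nu*\sigma$ for every probability measure $\nu$. If $\pi$ satisfies it, then $A(n)\le4n^2I+4nB$.
\end{lemma}

\begin{proof}
Let $f_y(x)=f(yx)$. The function $(a-b)\log(a/b)$ is jointly convex and $\Lambda$ is jointly concave. By Jensen's inequality,
\[
J_{\nu*\sigma}(f)\le\sum_y\nu(y)J_\sigma(f_y),\qquad\sum_y\nu(y)\E_\sigma(f_y)\le\E_{\nu*\sigma}(f).
\]
Also $\sum_y\nu(y)\sigma(f_y^2)=(\nu*\sigma)(f^2)$. The first claim follows from the triangle inequality in $L^2(\nu)$.

If $f(o)=0$, then \eqref{res}, \eqref{parts} and the condition give
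\[
\pi(f^2)\le2n\sqrt{I\,\E(f)\pi(f^2)}+2nB\E(f)\le\tfrac12\pi(f^2)+(2n^2I+2nB)\E(f).\qedhere
\]
\end{proof}

The main step is the next lemma. For $\eps\in(0,1]$, put
\[
b=1+\eps,\qquad Z=\pi(\e^{-\eps V}),\qquad\sigma=Z^{-1}\e^{-\eps V}\pi .
\]

\begin{lemma}\label{key}
There is a probability measure $\nu$ such that $\pi=\nu*\sigma$. Moreover, with $\kappa=4\e^{4L}$, the measure $\sigma$ satisfies Condition $(I,B)$ for
\begin{equation}\label{IB}
I=\frac bn\Big(\frac1\eps+1+L\Big)\Big(\frac1Z-1\Big),\qquad
B=\frac{2\kappa}\eps+\sqrt{\frac{4\kappa nI}\eps}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Factorization.} Let $\psi(z)=\e^{bz}-1-b(\e^z-1)\ge0$ and
\[
\omega(x)=n\,\sigma(x)\sum_s\mu(s)\psi(z(x,s)).
\]
We have $\sigma(xs)=\sigma(x)\e^{bz}$ and $\sigma(o)=\pi(o)/Z$. Equation \eqref{res} reads $n\sum_s\mu(s)(\e^z-1)=1-\delta_o/\pi(o)$. Therefore
\begin{equation}\label{sig}
n\Delta\sigma=b\sigma+\omega-c\,\delta_o,\qquad c:=b/Z .
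\end{equation}
Summing over $\Gamma$ shows that $\omega$ has mass $c-b$. So $\eta:=\eps\sigma+\omega$ is a positive measure of mass $c-1$, and $\sigma-n\Delta\sigma=c\delta_o-\eta$. Convolving on the right with $\pi$ gives $\sigma=(c\delta_o-\eta)*\pi$. The inverse of $c\delta_o-\eta$ is
\[
\nu=\sum_{k\ge0}c^{-k-1}\eta^{*k},
\]
which is a probability measure. Hence $\pi=\nu*\sigma$.

\emph{Functions vanishing at $o$.} Since $\psi'(y)=b\e^y(\e^{\eps y}-1)$, for $|z|\le L$ we have
\[
\psi(z)\ge\tfrac12\eps\,\e^{-2L}z^2,\qquad bz(\e^{bz}-1)\le4\e^{2L}z^2 .
\]
It follows that $\omega(f^2)\ge\eps nJ_\sigma(f)/\kappa$. If $f(o)=0$, then \eqref{sig} and \eqref{parts} give
\[
\sigma(f^2)+\frac{\eps n}\kappa J_\sigma(f)\le2n\sqrt{\E_\sigma(f)J_\sigma(f)} .
\]
All terms are finite, so
\begin{equation}\label{pinned}
J_\sigma(f)\le\frac{4\kappa^2}{\eps^2}\,\E_\sigma(f),\qquad\sigma(f^2)\le\frac{4\kappa n}\eps\,\E_\sigma(f).
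\end{equation}

\emph{Constant functions.} A direct computation gives $\psi(z)+\e^{bz}\psi(-z)=b(\e^z-1)(\e^{\eps z}-1)$. Symmetrizing over edges, we obtain
\[
\frac{c-b}n=\frac b2\sum_{x,s}\mu(s)\sigma(x)(\e^z-1)(\e^{\eps z}-1),\qquad
J_\sigma(1)=\frac b2\sum_{x,s}\mu(s)\sigma(x)\,z(\e^{bz}-1).
\]
For $z\ne0$, the bound $y\coth y\le1+|y|$ gives
\[
\frac{z(\e^{bz}-1)}{(\e^z-1)(\e^{\eps z}-1)}=\frac z2\Big(\coth\frac z2+\coth\frac{\eps z}2\Big)\le\frac1\eps+1+L .
\]
Thus $J_\sigma(1)\le I$.

\emph{General functions.} Apply \eqref{pinned} to $f-f(o)$ and use the triangle inequality twice:
\[
\sqrt{J_\sigma(f)}\le|f(o)|\sqrt I+\frac{2\kappa}\eps\sqrt{\E_\sigma(f)},\qquad
|f(o)|\le\sqrt{\sigma(f^2)}+\sqrt{\frac{4\kappa n}\eps\E_\sigma(f)} .
\]
Together these give Condition $(I,B)$.
\end{proof}

Next we relate $V$ to entropy. Let $S_n$ be the Shannon entropy of $\pi_n$, and let $\xi$ be an exponential variable of mean one.

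\begin{lemma}\label{ent}
We have $S_n-\log(n+1)\le\pi_n(V)\le S_n$ and
\[
H_n/\e\le\mathbb EH_\tau\le S_n\le H_n+1+\log(n+1).
\]
Under $\pi_n$, the variable $V/n$ converges in law to $h\xi$.
\end{lemma}

\begin{proof}
The first claim follows from $\frac1{n+1}\le\pi_n(o)\le1$. The entropy of $X_\tau$ given $\tau$ is $\mathbb EH_\tau$, and the entropy of $\tau$ is at most $1+\log(n+1)$. By (F1), $\mathbb P(\tau\ge n)H_n\le\mathbb EH_\tau\le H_n$. Since $\mathbb P(\tau\ge n)\ge1/\e$, the second claim follows.

For every $k\ge0$ and $u>0$,
\[
\pi_n\ge\frac{\e^{-k/n}}{n+1}\,\mu^{*k},\qquad\mathbb P\big(\pi_n(X_k)\ge\e^u\mu^{*k}(X_k)\big)\le\e^{-u},
\]
where the second bound is Markov's inequality. Hence $n^{-1}\big(V(X_\tau)+\log\mu^{*\tau}(X_\tau)\big)\to0$ in probability. Since $\tau/n\to\xi$ in law, (F1) gives the last claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
By Lemmas \ref{transfer} and \ref{key}, for each $\eps\in(0,1]$,
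\begin{equation}\label{up}
A(n)\le4n^2I+4nB,\qquad\text{with $I,B$ as in \eqref{IB}.}
\end{equation}

(a) Take $\eps=1/(1+\pi(V))$. Jensen's inequality gives $Z\ge1/\e$. Hence $I\le K/(\eps n)$ and $B\le K/\eps$, so $A(n)\le Kn(1+\pi(V))$. Conversely, for $f=V\wedge N$, \eqref{radial} gives $\pi(f)^2\le\pi(f^2)\le A(n)\pi(f)/n$. Letting $N\to\infty$ yields $A(n)\ge n\pi(V)$.

Since $H_k\ge-\log\max\mu^{*k}$ and $H_1>0$, (F2) gives $1+\log(n+1)\le KH_n$. By Lemma \ref{ent}, $1+\pi(V)\le KH_n$. If the walk is transient, (F2) also gives $S_n\ge\mathbb EH_\tau\ge\frac32\log n-K$. Then $\pi(V)\ge S_n/3-K$. As $\pi(V)>0$ for each $n$, we get $\pi(V)\ge H_n/K$.

Finally, let $f$ be the function in (F3). Since $\pi$ has an exponential moment, \eqref{res} can be tested against $f$ and $f^2$. As $\Delta f=0$ and $\Delta f^2=|\nabla f|^2$, this gives
\[
\Var_\pi(f)=n\,\pi(|\nabla f|^2)\ge2n\E(f)>0 .
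\]
The Poincar\'e inequality extends to $f$ by truncation, so $C(n)\ge2n$.

(b) Fix $\lambda>0$ and take $\eps=\lambda/n$. By Lemma \ref{ent}, $Z\to1/(1+\lambda h)$. Therefore
\[
I\to h,\qquad B/n\to2\kappa/\lambda+\sqrt{4\kappa h/\lambda}.
\]
Letting $n\to\infty$ and then $\lambda\to\infty$ in \eqref{up} gives $\limsup A(n)/n^2\le4h$.

For the lower bound we may assume $h>0$. Let $F$ be smooth, with $F'$ compactly supported in $(0,\infty)$, and let $f=F(V/n)$. By Lemma \ref{ent} and \eqref{radial}, $\Var_\pi(f)\to\Var F(h\xi)$ and
\[
\limsup_{n\to\infty}n^2\E(f)\le\mathbb E\int_0^{h\xi}F'^2=\int_0^\infty F'(v)^2\e^{-v/h}\,\d v=h\,\mathbb EF'(h\xi)^2 .
\]
The exponential law of mean $h$ has Poincar\'e constant $4h^2$ (see \cite[Section 4.4]{BGL}), and by density this constant is approached by such functions $F$. Hence $\liminf C(n)/n^2\ge4h$. The last assertion follows from (F1).
\end{proof}

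For Theorem \ref{th2} we need a lower bound on $C(n)$ at every scale. Let $Q_n$ be a median of $U_n:=-\log\pi_n$ under $\pi_n$.

\begin{lemma}\label{med}
For $1\le m\le n$,
\[
S_n\le Q_n+\frac{C(n)}n,\qquad Q_n\le Q_m+\log\frac nm+\frac{4C(n)}m .
\]
\end{lemma}

\begin{proof}
Note that $U_n-V$ is constant. The function $f=(U_n-Q_n)^+\wedge N$ vanishes with probability at least $1/2$, so $\Var_\pi(f)\ge\pi(f)^2$. By \eqref{radial}, $\E(f)\le\pi(f)/n$. Thus $\pi(f)\le C(n)/n$, and $N\to\infty$ gives the first bound.

Comparing the geometric weights shows that $\pi_n\ge\frac mn\pi_m$. Hence, with $a=Q_m+\log(n/m)$, we have $\pi_n(U_n\le a)\ge m/(2n)$. Suppose that $u:=Q_n-a>0$, and let $f=(U_n\vee a)\wedge Q_n$. Then $\Var_\pi(f)\ge u^2m/(4n)$, while $\E(f)\le u/n$ by \eqref{radial}. So $u\le4C(n)/m$.
\end{proof}

On virtually nilpotent groups, Theorem \ref{th1} gives only $C(n)=O(n\log n)$. The next lemma removes the logarithm.

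\begin{lemma}\label{nil}
If $\Gamma$ is virtually nilpotent, then $C(n)\le Kn$.
\end{lemma}

\begin{proof}
Let $|x|$ be the word length for $\operatorname{supp}\mu$, and $B_r=\{|x|\le r\}$. There is $D\ge1$ with $|B_r|\asymp r^D$ for $r\ge1$. By \cite{HSC,Del}, we have the Poincar\'e inequality
\begin{equation}\label{ball}
\sum_{B_r}(f-f_{B_r})^2\le Kr^2\sum_{B_{3r}}|\nabla f|^2,
\end{equation}
where $f_{B_r}$ is the uniform average. By the same references, the walk with step law $\mu'=(\delta_o+\mu)/2$ satisfies the parabolic Harnack inequality and
\[
K^{-1}k^{-D/2}\e^{-K|x|^2/k}\le(\mu')^{*k}(x)\le Kk^{-D/2}\e^{-|x|^2/(Kk)},\qquad k\ge|x|\vee1 .
\]
By \eqref{res}, $\pi$ is the geometric convolution of $\mu'$ with mean $2n$.

We may assume that $n$ is large. Choose $R=2^{N-2}\ge16$ with $R^2\le n<4R^2$. Summing the Gaussian bounds over times of order $4^j$ gives
\begin{equation}\label{green}
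\pi\ge\frac{4^j}{Kn|B_{2^j}|}\ \text{ on }B_{3\cdot2^j}\quad(0\le j\le N),\qquad
\pi\le\frac Kn\sum_{j=0}^N\frac{4^j\,\mathbf 1_{B_{2^j}}}{|B_{2^j}|}\ \text{ on }B_{4R}.
\end{equation}
The function $(1+\frac1{2n})^k\pi(x)$ solves the heat equation of $\mu'$ off $o$. By the Harnack inequality, $\pi$ therefore varies by at most a factor $K$ on $xB_{R/4}$ whenever $|x|\ge R$.

\emph{The local term.} Subtract a constant so that $f_{B_{4R}}=0$. By \eqref{ball}, \eqref{green} and \eqref{comp}, the variance of $f$ under the uniform measure on $B_{2^j}$ is at most $Kn\E(f)$ for $j\le N$. So the averages of $f$ over consecutive dyadic balls differ by at most $K\sqrt{n\E(f)}$. It follows that the average of $f^2$ over $B_{2^j}$ is at most $K(N-j+1)^2n\E(f)$. The upper bound in \eqref{green} now gives
\begin{equation}\label{inner}
\pi(f^2\mathbf 1_{B_{4R}})\le Kn\E(f).
\end{equation}

\emph{The global term.} Let $F=\chi f$, where $\chi(x)=(|x|/R-1)^+\wedge1$. By \eqref{inner} and \eqref{comp}, $\E(F)\le K\E(f)$.

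From $\sum_s\mu(s)(\e^z-1)\le1/n$ and $\e^z-1-z\ge\e^{-L}z^2/2$ we get
\[
\tfrac12\e^{-L}\sum_s\mu(s)z^2\le\frac1n-\sum_s\mu(s)z .
\]
Multiply by $\varphi(x)^2$, with $\varphi$ finitely supported, and sum by parts as in \eqref{parts}. This yields
\[
\sum_{x,s}\mu(s)\varphi(x)^2z^2\le K\sum_x\big(|\nabla\varphi|^2+\varphi^2/n\big).
\]
Apply this to $\varphi(x)=F(x)(1-16|y^{-1}x|/R)^+$, multiply by $\pi(y)/|B_R|$, and sum over $y$. Whenever $\varphi\not\equiv0$, the Harnack estimate shows that $\pi$ is comparable to $\pi(y)$ on $yB_{R/16+1}$. We obtain
\[
J_\pi(F)\le K\big(\E(F)+\pi(F^2)/n\big).
\]
Since $F(o)=0$, \eqref{res} and \eqref{parts} give $\pi(F^2)\le2n\sqrt{\E(F)J_\pi(F)}$. Hence $\pi(F^2)\le Kn\E(F)$. Together with \eqref{inner}, this proves $\pi(f^2)\le Kn\E(f)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Summing Lemma \ref{med} along the powers of two and using Lemma \ref{ent}, we get
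\begin{equation}\label{dyadic}
H_{2^k}\le Kk+K\sum_{j=1}^k2^{-j}C(2^j),\qquad k\ge1 .
\end{equation}

(a) If $C(n)=O(n)$, then \eqref{dyadic} gives $H_n=O(\log n)$. So $\max\mu^{*n}\ge n^{-K}$ for $n\ge2$, and $\Gamma$ is virtually nilpotent by (F2). The converse is Lemma \ref{nil}.

(b) Theorem \ref{th1} gives $2n\le C(n)\le KnH_n$. If $C(n)=O(n^{1+\beta})$ with $\beta>0$, then \eqref{dyadic} and monotonicity give $H_n=O(n^\beta)$.

(c) Markov's inequality gives $Q_m\le2S_m$. By Lemmas \ref{ent} and \ref{med},
\[
5C(n)/m\ge H_n/\e-2H_m-2-3\log(n+1).
\]
Iterating the hypothesis shows that $H_n$ grows at least like a positive power of $n$. With $m=\lceil\theta n\rceil$, the right side is therefore at least $H_n/10$ for large $n$. The matching upper bound is in Theorem \ref{th1}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
We follow the proof of Theorem \ref{th1}(b). The new difficulty is that the resolvent kernel has a pole, where its Fisher information diverges.

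\emph{Local estimates.} Transience forces $d=\dim M\ge2$. The statement is invariant under scaling, so we assume that the injectivity radius exceeds $2$. For $t\ge1$ and $x\in M$, let $r=\operatorname{dist}(x,\cdot)$ and
\[
g_x=\frac1t\int_0^\infty\e^{-s/t}p_s(x,\cdot)\,\d s,\qquad\text{so that}\quad g_x-t\Delta g_x=\delta_x .
\]
The function $tg_x$ lies between its value at $t=1$ and the Green function. By cocompactness, the maximum principle and the Cheng--Yau gradient estimate \cite{CY},
\begin{equation}\label{pole}
\begin{gathered}
K^{-1}r^{2-d}\le tg_x\le Kr^{3/2-d}\ \ (r\le2),\qquad tg_x<K_0\ \ (r\ge1),\\
|\nabla g_x|\le K_0(1+1/r)\,g_x ,
\end{gathered}
\end{equation}
where $K_0$ is a fixed constant depending on $M$. The exponent $3/2-d$ accommodates the logarithmic pole when $d=2$.

Let $a$ be the volume average of $f$ over $\{r\le2\}$. Then
\begin{equation}\label{loc}
\int_{r\le2}(f-a)^2r^{1/2-d}\le K\int_{r\le2}|\nabla f|^2r^{2-d}.
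\end{equation}
To see this, use the ordinary Poincar\'e inequality on the ball to cut $f-a$ off in $\{1\le r\le2\}$. Then apply on each ray Hardy's inequality $\int_0^2u^2r^{-1/2}\,\d r\le16\int_0^2u'^2r^{3/2}\,\d r$, valid when $u(2)=0$.

\emph{The limit law.} Put $s_0=K_0/t$, $V_x=\log(s_0/g_x)$ and $h=h(M)$. By \cite{Kai}, $-s^{-1}\log p_s(o,\cdot)\to h$ in probability under $p_s(o,\cdot)$. For $x,x'$ in a compact fundamental domain containing $o$, the Harnack inequality \cite{LY} gives
\[
p_s(x,\cdot)\le Kp_{s+u}(x',\cdot),\qquad s\ge1,\quad 1\le u\le2 .
\]
Also, the set where $p_s(x,\cdot)\le\e^{-v}p_{s+1}(o,\cdot)$ has $p_s(x,\cdot)$-measure at most $\e^{-v}$. So the convergence holds uniformly in the base point. The same Harnack inequality gives $g_x\ge(Kt)^{-1}\e^{-s/t}p_s(x,\cdot)$ for $s\ge1$. The proof of Lemma \ref{ent} now shows that $V_x/t\to h\xi$ in law under $g_x$, uniformly in $x$.

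\emph{Lower bound.} Let $F$ be as in the proof of Theorem \ref{th1}(b), extended as a constant to the negative axis, and let $\Theta(v)=\int_0^vF'^2$. The function $f=F(V_o/t)$ is constant near the pole. Integration by parts gives $\pi_t(|\nabla f|^2)=t^{-2}\pi_t(\Theta(V_o/t))$. As before, $\liminf C_M(t)/t^2\ge4h$.

\emph{Factorization.} Fix $\lambda>0$, take $t$ large, and put $\eps=\lambda/t$ and $b=1+\eps$. Define the convex $C^1$ function
\[
\Phi(s)=s(s/s_0)^\eps\ \ (s\le s_0),\qquad\Phi(s)=s_0+b(s-s_0)\ \ (s\ge s_0).
\]
Let $Z_x=\int\Phi(g_x)$, $\sigma_x=\Phi(g_x)/Z_x$ and $c_x=b/Z_x$. By the limit law, $Z_x\to1/(1+\lambda h)$ uniformly in $x$. In the sense of distributions,
\[
\sigma_x-t\Delta\sigma_x=c_x\delta_x-\eta_x,\qquad
Z_x\eta_x=g_x\Phi'(g_x)-\Phi(g_x)+t\Phi''(g_x)|\nabla g_x|^2\ge0 .
\]
By \eqref{pole}, for fixed $t$ the functions $\eta_x$, $|\nabla g_x|$ and $|\nabla\sigma_x|$ are bounded in $L^1$ uniformly in $x$. It follows that
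\[
\sigma_x=c_xg_x-\int g_y\,\eta_x(y)\,\d y .
\]
Indeed, the difference $u$ of the two sides belongs to $W^{1,1}$ and solves $u=t\Delta u$. Integrating Kato's inequality $|u|\le t\Delta|u|$ against cutoff functions gives $u=0$.

In particular $\int\eta_x=c_x-1$. Solve the identity for $g_x$ and iterate. The remainder has mass tending to zero, because $\sup_xc_x<\infty$. We obtain $g_o=\int\sigma_x\,\nu(\d x)$ for a probability measure $\nu$.

\emph{Truncated Fisher information.} For a density $\rho$, put $\E_\rho(f)=\int|\nabla f|^2\rho$ and
\[
J_\rho(f)=\int f^2\,\Psi(\rho,\nabla\rho),\qquad
\Psi(\rho,p)=\sup_{|v|\le2K_0}\big(2\langle v,p\rangle-|v|^2\rho\big).
\]
The function $\Psi$ is convex and is at most $\min\{|p|^2/\rho,\,4K_0|p|\}$. It equals $|p|^2/\rho$ when $|p|\le2K_0\rho$.

Write $\sigma=\sigma_x$. On $\{g_x<s_0\}$, which contains $\{r\ge1\}$, we have
\[
t\Delta\sigma=b\sigma+\frac{t\eps}b\frac{|\nabla\sigma|^2}\sigma,\qquad
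\eta_x\ge\frac{t\eps}b\frac{|\nabla\sigma|^2}\sigma .
\]
On $\{r\le2\}$, \eqref{pole} gives $tZ_x\sigma\ge K^{-1}r^{2-d}$ and $tZ_x(\sigma+|\nabla\sigma|)\le Kr^{1/2-d}$. Therefore
\[
I:=\sup_xJ_{\sigma_x}(1)\le\sup_x\frac{b^2/\eps+K}{tZ_x},\qquad\limsup_{t\to\infty}I\le h+\frac1\lambda .
\]
By \eqref{loc}, we also have
\begin{equation}\label{loc2}
\int_{r\le2}(f-a)^2(\sigma+|\nabla\sigma|)\le K\E_\sigma(f).
\end{equation}
Let $\chi=(r-1)^+\wedge1$. By \eqref{loc2}, $\E_\sigma(\chi(f-a))\le K\E_\sigma(f)$. Multiply the equation for $t\Delta\sigma$ by $\chi^2(f-a)^2$ and integrate by parts, as in the derivation of \eqref{pinned}. Using \eqref{loc2} on the remaining ball, we get
\[
J_\sigma(f-a)\le K\eps^{-2}\E_\sigma(f),\qquad\int(f-a)^2\sigma\le K(t/\eps)\,\E_\sigma(f).
\]
As in Lemma \ref{key}, with $a$ in place of $f(o)$, each $\sigma_x$ satisfies Condition $(I,B)$ for bounded Lipschitz functions, where $B=K/\eps+K\sqrt{tI/\eps}$. By the convexity argument of Lemma \ref{transfer}, so does $g_o$.

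\emph{Upper bound.} Take $x=o$, write $\E=\E_{g_o}$, and subtract a constant so that $a=0$. Estimate \eqref{loc2} also holds with $g_o$ in place of $\sigma$. Test $g_o=t\Delta g_o$ against $\chi^2f^2$, and use $|\nabla g_o|\le2K_0g_o$ on $\{r\ge1\}$. This gives
\[
\pi_t(f^2)\le2t\int_{r\ge1}|f||\nabla f||\nabla g_o|+Kt\E(f)\le2t\sqrt{\E(f)J_{g_o}(f)}+Kt\E(f).
\]
As in Lemma \ref{transfer}, $C_M(t)\le4t^2I+4tB+Kt$. Dividing by $t^2$, then letting $t\to\infty$ and $\lambda\to\infty$, completes the proof.
\end{proof}

\section{Examples}

The first example has positive entropy, so the constant is determined to first order.

\begin{example}
For simple random walk on the free group with $k\ge2$ generators,
\[
C(n)\sim\frac{4(k-1)}k\log(2k-1)\;n^2 .
\]
On hyperbolic space of dimension $d\ge2$ and curvature $-1$, we have $C_M(t)\sim4(d-1)^2t^2$.
\end{example}

\begin{proof}
In both cases the law of the process is radial, so the entropy is the speed times the exponential growth rate of spheres. This product is $\frac{k-1}k\log(2k-1)$ in the first case and $(d-1)^2$ in the second. Apply Theorems \ref{th1} and \ref{th3}.
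\end{proof}

The next example shows intermediate orders of growth.

\begin{example}
On the lamplighter group $\Z_2\wr\Z^d$, let one step consist of randomizing the current lamp, moving to a uniformly chosen neighbor, and randomizing the lamp there. Then
\[
C(n)\asymp n^{3/2}\ \ (d=1),\qquad C(n)\asymp\frac{n^2}{\log(n+1)}\ \ (d=2),\qquad C(n)\asymp n^2\ \ (d\ge3).
\]
\end{example}

\begin{proof}
Let $R_n$ be the number of sites visited in $\Z^d$. Given the path, the lamps at these sites are independent fair bits, so $H_n\ge(\log2)\,\mathbb ER_n$. The visited set is connected and contains the origin. Hence, given $R_n$, the walk takes at most $\e^{KR_n}$ values, and $H_n\le K\,\mathbb ER_n$. Classically, $\mathbb ER_n$ has order $\sqrt n$, $n/\log(n+1)$ and $n$ in the three cases. Theorem \ref{th2}(c) applies.
\end{proof}

\begin{example}
For each $\gamma\in[3/2,2]$ there are a finitely generated group and a symmetric, finitely supported generating measure with $C(n)\asymp n^\gamma$.
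\end{example}

\begin{proof}
By \cite{BZ}, there is such a walk with $H_n\asymp n^{\gamma-1}$. Apply Theorem \ref{th2}(c).
\end{proof}

\begin{remark}\label{fixed}
The random number of factors cannot be replaced by a fixed one in Theorem \ref{th1}. Consider lazy simple random walk on a nonabelian free group, and let $f$ be the indicator of the reduced words beginning with a given letter. Then $\Var_{\mu^{*n}}(f)$ is bounded away from zero. On the other hand, $|\nabla f|$ is supported on two points, so $\mu^{*n}(|\nabla f|^2)$ decays exponentially. The Poincar\'e constant of $\mu^{*n}$ therefore grows at least exponentially, while that of $\pi_n$ grows quadratically.
\end{remark}

\end{document}
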